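# Hidden Reports and the Ratchet Effect: How Much a Patient Principal Can Screen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon ratchet model with quasilinear payoffs and smooth, strictly convex costs, in which only the agent's refusal ends the relationship. The principal offers one-period mechanisms that may hide the agent's report from him. Take two types and a prior $\mu$ on the high type at which pooling is more profitable than excluding the low type. If reports are observed, the principal's equilibrium payoff tends to the pooling profit as the parties become patient. If reports can be hidden, his best equilibrium payoff stays strictly above it. We bound the limiting gain explicitly, and show that the bound becomes exact as the ratio of the two types' efficient surpluses tends to one. In particular, as the types draw together, the limiting gain is asymptotic to $\gamma\log\frac1{1-\mu}$, where $\gamma$ is the surplus that pooling wastes on a high type. With any finite number of types, equilibria come arbitrarily close to efficiency if the relationship is valuable enough and the parties are patient enough.

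**Keywords:** ratchet effect, limited commitment, short-term mechanisms, information design

**JEL classification:** D82, D86

## 1 Introduction

The usual lesson from repeated contracting without commitment is that a long relationship cannot screen. An agent who reveals a favorable type loses her future rents, so she must be paid for them in advance. An agent with an unfavorable type would take that payment and leave. This is the ratchet effect of Freixas, Guesnerie and Tirole (1985) and Laffont and Tirole (1988). Gerardi and Maestri (2020) give it a sharp form. With two types, menus of contracts and patient parties, the principal either pools the types forever or dismisses the worse type at once.

These results assume that the principal sees what the agent chooses. Doval and Skreta (2022) allow a short-term mechanism to keep the agent's report private and to release only a noisy signal of it. Their revelation principle identifies the mechanisms to consider, but not what those mechanisms achieve over a long horizon. As they note, richer mechanisms also give the principal more deviations. In the infinite-horizon sale of a durable good to a buyer with two possible values, general mechanisms turn out to add nothing to posted prices (Doval and Skreta, 2024).

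This paper shows that in the ratchet model they overturn the pooling prediction. We take the game of Gerardi and Maestri, in which the relationship ends if and only if the agent rejects an offer, and replace menus by mechanisms with hidden reports. The mechanisms have no memory and all their outputs are public.

Theorem 1 concerns two types and any prior at which pooling is more profitable than exclusion. It shows that the principal's best equilibrium gain over pooling does not vanish with patience, and it bounds the limiting gain by an explicit one-dimensional maximum. The bound becomes exact when the relationship is very valuable or the types are very close. Proposition 1 shows that hidden reports are what matters: if reports are observed, the gain vanishes even with random contracts and public randomization.

The answer is simplest with quadratic costs and interior quantities. Let $\mu$ be the probability of the high type and $\gamma$ the surplus lost by giving her the low type's efficient quantity. Letting first patience and then the value of the relationship grow, the principal's gains over pooling are as follows.

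| Arrangement | Gain |
|---|---|
| One-period mechanisms, observed reports | $0$ |
| Most profitable efficient menu | $\gamma\mu$ |
| One-period mechanisms, hidden reports, best equilibrium | $\gamma\log\frac{1}{1-\mu}$ |
| Full commitment | $\gamma\frac{\mu}{1-\mu}$ |

The same logarithm appears for every cost function in our class as the types draw together.

Theorem 2 concerns any finite number of types. If the relationship is valuable enough and the parties are patient enough, every type can be given approximately her efficient quantity.

The constructions rest on rationing the low contract. An agent who asks for it receives it only with a small probability each period. An agent on the high contract may therefore be a low type whose request was turned down. That doubt protects the high type's rent while she pays for her larger quantity.

**Related Literature:** The closest papers are Gerardi and Maestri (2020) and Doval and Skreta (2022). Bester and Strausz (2001) study observed reports, and Bester and Strausz (2007) show that noisy communication can help in a one-shot problem. Jeitschko and Mirman (2002) study exogenous noise over two periods. Rationing as a way to manage beliefs appears in Denicolò and Garella (1999) and in the two-period example of Doval and Skreta (2022).

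Other remedies for limited commitment add something to the environment: public shocks (Acharya and Ortner, 2017), many agents (Ekmekci, Maestri and Wei, 2024), or contracts that store information (Brzustowski, Georgiadis-Harris and Szentes, 2023). Mäkimattila and Shirakawa (2026) study ratcheting without transfers. Efficient menus arise as limits in the renegotiation models of Maestri (2017) and Strulovici (2017).

Three of our tools are borrowed. Sustaining a slow path by a threat of reversion follows Abreu (1988) and Ausubel and Deneckere (1989). Characterizing the optimum by a binding floor on the principal's continuation payoff follows Liu, Mierendorff, Shi and Zhong (2019). Using continuation play to cancel a player's current incentives is familiar from Ely and Välimäki (2002).

**Organization:** Section 2 sets up the game. Section 3 treats two types and Section 4 treats many. Section 5 lists what remains open. All proofs are in Appendices A–D.

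## 2 Model

**Primitives:** A principal (he) and an agent (she) meet in periods $t=0,1,\dots$ and share a discount factor $\delta\in(0,1)$. Discounted sums are multiplied by $1-\delta$. The agent privately knows her permanent type $\theta\in\{\theta_1<\dots<\theta_N\}$, drawn from a full-support prior.

A *contract* is a quantity $q\in[0,\bar q]$ and a payment $x$. It gives the agent $\theta q-x$ and the principal $S+x-C(q)$, where $S$ is the fixed value of the relationship. Types and payments may be negative, so procurement and employment are included. The cost $C$ is twice continuously differentiable with $0<\underline C\le C''\le\overline C$. Let $\rho=\overline C/\underline C$.

The surplus $s_k(q)=S+\theta_kq-C(q)$ has an interior maximizer $q_k^*$ and maximum $s_k^*$, with $s_1^*>0$. To keep payoffs bounded, we require $(1-\delta)|x|\le B$ for a constant $B>3\bar q\max_k|\theta_k|$.

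**Mechanisms:** A mechanism has a finite set of inputs. It assigns to each input a lottery over pairs consisting of an output and a contract. Outputs lie in a fixed uncountable Polish space, such as the set of beliefs. A mechanism is *transparent* if its output reveals its input. Menus of contracts, deterministic or random, are transparent.

**Mechanism-selection game:** Each period begins with a public uniform draw. The principal then offers a mechanism. If the agent rejects it, the game ends and both get zero from then on. Otherwise she privately chooses an input, the output and contract are drawn publicly, and the contract is carried out.

**Equilibrium:** We use perfect Bayesian equilibrium (PBE) as in Doval and Skreta (2022). Strategies are sequentially rational, and beliefs follow Bayes' rule where possible, including after the principal deviates.

**Example 1.** Let $C(q)=q^2/2$. Then $q_k^*=\theta_k$ and $s_k^*=S+\theta_k^2/2$.

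### 2.1 Discussion

**Termination:** A mechanism may set $q=0$, but it cannot itself end the relationship. As in Gerardi and Maestri (2020), the principal dismisses an agent by making an offer she rejects. This departs from Doval and Skreta (2022), whose mechanisms may also select the outside option. Our constructions use this restriction.

**Commitment within a period:** An agent who participates is bound by the contract drawn in that period. Payments can be lump sums comparable to the present value of her rent.

## 3 The value of hidden reports

Let $N=2$ and let $\mu$ be the prior probability of $\theta_2$. Write $\Delta=\theta_2-\theta_1$ and $q^*=q_1^*$. Pooling at $q^*$ earns $s_1^*$, and excluding the low type earns $\mu s_2^*$. Pooling is the better of the two when $\mu$ is below
$$\hat p=s_1^*/s_2^*.$$

We begin with the benchmark. It extends the payoff conclusion of Gerardi and Maestri (2020) to random contracts and public randomization.

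**Proposition 1 (Observed reports).** *Let $N=2$, and restrict the principal to any class of transparent mechanisms that contains all single-contract offers. For every $\varepsilon>0$, if $\delta$ is close enough to one, every PBE gives him a payoff within $\varepsilon$ of $\max\{s_1^*,\mu s_2^*\}$.*

To state the main result, define
$$c(q)=s_1^*-s_1(q),\qquad \gamma=s_2^*-s_2(q^*),\qquad g(Q)=\gamma+\Delta(q^*-Q).$$
Thus $c(q)$ is the surplus lost by giving the low type $q$. The number $g(Q)$ is the profit, in excess of $s_1^*$, from a high type who is served efficiently and receives rent $\Delta Q$. For $Q\in(0,q^*)$ let
$$\psi(Q)=\min_{0\le q<Q}\frac{c(q)}{Q-q},\qquad \Psi(Q)=\int_Q^{q^*}\frac{\psi(u)}{g(u)}\,du,$$
and set both to zero for $Q\ge q^*$. Finally, let
$$\Gamma(\mu)=\max_{0<Q\le q^*}\;g(Q)\left[1-(1-\mu)e^{\Psi(Q)}\right].\tag{1}$$

**Theorem 1 (Hidden reports).** *Let $N=2$ and $\mu<\hat p$. Let $X_\delta$ be the supremum of the principal's PBE payoffs, minus $s_1^*$.*

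*(a) A PBE exists for all $\delta$ close to one, and $\liminf_{\delta\to1}X_\delta>0$.*

*(b) $\limsup_{\delta\to1}X_\delta\le\Gamma(\mu)$.*

*(c) For every $\varepsilon>0$ there is $p^\dagger<1$, depending only on $\varepsilon$, $\mu$ and $\rho$, such that $\hat p\ge p^\dagger$ implies $\liminf_{\delta\to1}X_\delta\ge\Gamma(\mu)-\varepsilon\gamma$.*

The most profitable efficient menu gains $\gamma\mu$, which is the value of (1) at $Q=q^*$. The unique maximizer in (1) lies below $q^*$, so $\Gamma(\mu)>\gamma\mu$.

The proof has three ingredients, which we describe informally here.

**Rationing the low contract:** Both types start at a quantity above $q^*$. A high report keeps the agent there. A low report moves her to $q^*$ for good, with compensation, but only with small probability. Whoever stays pays a fee, set so that the low type breaks even.

Fees from the high type are first order in the extra quantity, while the loss $c$ is second order. We let the extra quantity and the probability of moving decay together. The total information released is then finite, so the belief stays below $\hat p$. The principal's continuation payoff never falls below $s_1^*$.

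**Punishing the principal:** After a deviation, future quantities are adjusted to cancel the effect of today's quantity on the high type's rent. Both types then rank all inputs alike and send the same one, so the deviation cannot screen.

These adjustments must themselves be credible. At belief $\hat p$ they are, because the principal is indifferent between pooling and exclusion, which give different rents. At lower beliefs, one period of noisy screening earns an amount of order $1-\delta$. Since losses are quadratic, this pays for adjustments of order $\sqrt{1-\delta}$, and only order $1-\delta$ is needed. The principal can therefore be held exactly to $s_1^*$.

**Paying for distortions:** To cut the high type's rent, the principal promises the low type a discounted quantity $Q<q^*$. He keeps this promise only if her pool contains high types whom he can gradually release into the rationing plan, earning about $g(Q)$ on each.

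In continuous time, supplying $q$ moves the promise at rate $Q-q$ and costs $c(q)$ per member of the pool. The pool must therefore shrink at rate $c(q)/g(Q)$. The least shrinkage per unit of $Q$ is $\psi(Q)/g(Q)$, so the pool must start with mass $(1-\mu)e^{\Psi(Q)}$. Everyone else is released at once, which gives (1).

### 3.1 The formula at work

In Example 1, $\gamma=\Delta^2/2$, and $\psi(Q)=2(q^*-Q)$ as long as the constraint $q\ge0$ is slack. With $u=\Delta(q^*-Q)/\gamma$, we get $g=\gamma(1+u)$ and $\Psi=u-\log(1+u)$. Hence
$$\Gamma(\mu)=\gamma\max_{u\ge0}\left[1+u-(1-\mu)e^u\right]=\gamma\log\frac1{1-\mu}.\tag{2}$$

**Corollary 1.** *Let $N=2$ and fix $\mu\in(0,1)$. Both $\liminf_{\delta\to1}X_\delta/\gamma$ and $\limsup_{\delta\to1}X_\delta/\gamma$ converge to $\log\frac1{1-\mu}$ in either of the following cases:*

*(i) $\theta_2\downarrow\theta_1$, with the other primitives fixed;*

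*(ii) $S\to\infty$, with $C$ quadratic and $(q_2^*-q_1^*)\log\frac1{1-\mu}\le q_1^*$.*

## 4 Many types

Now let $N\ge2$ be arbitrary. Call a menu $(\hat q_k,\hat x_k)_{k=1}^N$ *admissible* if:

1. it is incentive compatible in the one-period problem;
2. $(\hat q_1,\hat x_1)=(q_1^*,\theta_1q_1^*)$;
3. $\hat x_k-C(\hat q_k)\ge\hat x_1-C(\hat q_1)$ for all $k$.

The efficient menu with $\hat q_k=q_k^*$ and $\hat x_k=\theta_1q_1^*+C(q_k^*)-C(q_1^*)$ is admissible.

**Theorem 2.** *Fix the types, the prior, $C$, an admissible menu and $\varepsilon>0$. There is $\bar S$ such that, for each $S\ge\bar S$ and all $\delta$ close enough to one given $S$, some PBE has the following properties. No type rejects on the path. Each type $\theta_k$ earns within $\varepsilon$ of $\theta_k\hat q_k-\hat x_k$, and her quantities $q_t$ satisfy*
$$(1-\delta)\,\mathbb E\Big[\sum_t\delta^t|q_t-\hat q_k|\;\Big|\;\theta_k\Big]\le\varepsilon .$$
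*In particular, the efficient allocation can be approximated.*

The first mechanism sends each type $\theta_k>\theta_1$ to her own rationing plan, together with a small fraction of the lowest type. When $S$ is large, that small fraction stops the principal from demanding more.

## 5 Conclusions and Further Directions

In this model, pooling is forced on patient parties only when the principal observes the agent's reports. With hidden reports it remains one equilibrium outcome of the two-type game when $\mu<\hat p$ (Lemma 4), but it is not the principal's best.

Several questions remain. For fixed $\hat p<1$, Theorem 1 gives bounds and not the exact limit. With more than two types, Theorem 2 does not identify the best equilibrium. We also have not treated a continuum of types, or mechanisms that can end the relationship by lottery. Both would require equilibria at beliefs that our constructions avoid.

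## References

Abreu, D. (1988): "On the Theory of Infinitely Repeated Games with Discounting," *Econometrica*, 56.

Acharya, A. and J. Ortner (2017): "Progressive Learning," *Econometrica*, 85.

Ausubel, L. and R. Deneckere (1989): "Reputation in Bargaining and Durable Goods Monopoly," *Econometrica*, 57.

Bester, H. and R. Strausz (2001): "Contracting with Imperfect Commitment and the Revelation Principle: The Single Agent Case," *Econometrica*, 69.

Bester, H. and R. Strausz (2007): "Contracting with Imperfect Commitment and Noisy Communication," *Journal of Economic Theory*, 136.

Brzustowski, T., A. Georgiadis-Harris and B. Szentes (2023): "Smart Contracts and the Coase Conjecture," *American Economic Review*, 113.

Denicolò, V. and P. Garella (1999): "Rationing in a Durable Goods Monopoly," *RAND Journal of Economics*, 30.

Doval, L. and V. Skreta (2022): "Mechanism Design with Limited Commitment," *Econometrica*, 90; arXiv:1811.03579.

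Doval, L. and V. Skreta (2024): "Optimal Mechanism for the Sale of a Durable Good," *Theoretical Economics*, 19.

Ekmekci, M., L. Maestri and D. Wei (2024): "Turning the Ratchet: Dynamic Screening with Multiple Agents," arXiv:2405.04468.

Ely, J. and J. Välimäki (2002): "A Robust Folk Theorem for the Prisoner's Dilemma," *Journal of Economic Theory*, 102.

Freixas, X., R. Guesnerie and J. Tirole (1985): "Planning under Incomplete Information and the Ratchet Effect," *Review of Economic Studies*, 52.

Gerardi, D. and L. Maestri (2020): "Dynamic Contracting with Limited Commitment and the Ratchet Effect," *Theoretical Economics*, 15, 583–623.

Jeitschko, T. and L. Mirman (2002): "Information and Experimentation in Short-Term Contracting," *Economic Theory*, 19.

Laffont, J.-J. and J. Tirole (1988): "The Dynamics of Incentive Contracts," *Econometrica*, 56.

Liu, Q., K. Mierendorff, X. Shi and W. Zhong (2019): "Auctions with Limited Commitment," *American Economic Review*, 109.

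Maestri, L. (2017): "Dynamic Contracting under Adverse Selection and Renegotiation," *Journal of Economic Theory*, 171.

Mäkimattila, M. and R. Shirakawa (2026): "Coasian Delegation," arXiv:2612.37876.

Strulovici, B. (2017): "Contract Negotiation and the Coase Conjecture: A Strategic Foundation for Renegotiation-Proof Contracts," *Econometrica*, 85.

## A Collected definitions and lemmas

### A.1 Plans and punishments

**Plans:** A *plan* is a countable set of states. A state $\omega$ specifies a belief, a mechanism, and a choice for each type in the support of the belief. For each output it also specifies a lottery over next states, drawn by the public device.

When the principal follows the plan, type $\theta$ faces a discounted dynamic program with value $U_\theta(\omega)$. We require that the prescribed choices are optimal, that beliefs follow Bayes' rule, and that the lowest type in the support has value zero. Since $q\ge0$, all lower types then have value zero too. Let $V(\omega)$ be the principal's payoff.

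Every plan contains the full-information states $F_k$. In $F_k$ the belief is concentrated on $\theta_k$, and $(q_k^*,\theta_kq_k^*)$ is offered and accepted forever.

**Offsets:** Let $\nu$ be a belief whose lowest type is $\theta_k$. An *offset at $\nu$ with value $v\ge0$* is a measurable family of lotteries $(\pi_q)_{q\in[0,\bar q]}$ over states with belief $\nu$ and $V=v$, such that
$$(1-\delta)(\theta-\theta_k)q+\delta\,\mathbb E_{\pi_q}U_\theta$$
is independent of $q$ for every $\theta$ in the support of $\nu$. The state $F_k$ is an offset with value $s_k^*$.

**Lemma 1.** *Suppose that for every state $\omega$ of a plan, with belief $\nu$, and every $\theta_k$ in the support of $\nu$, the plan contains an offset at $\nu(\cdot\mid\theta\ge\theta_k)$ whose value $v$ satisfies*
$$V(\omega)\ge\nu(\theta\ge\theta_k)\left[(1-\delta)s_k^*+\delta v\right].\tag{3}$$
*Then play from any state whose belief is the prior is the path of a PBE.*

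*Proof.* The principal follows the plan. Suppose he offers another mechanism in state $\omega$. Let $\theta_k$ be the lowest type in the support for which some input gives $\mathbb E[\theta_kq-x]\ge0$. Let $m$ be the first input that maximizes this expectation.

Supported types below $\theta_k$ reject, and the others send $m$. After any output with quantity $q$, the belief is $\nu(\cdot\mid\theta\ge\theta_k)$ and the next state is drawn from $\pi_q$. This agrees with Bayes' rule.

A supported type $\theta\ge\theta_k$ gets $(1-\delta)\mathbb E[\theta_kq-x]$ plus a nonnegative constant from each input, so $m$ is optimal for her. A lower supported type who participates gets a negative current payoff and a zero continuation, so rejection is optimal. Since $\mathbb E[x\mid m]\le\mathbb E[\theta_kq\mid m]$, the principal earns at most the right side of (3).

If no such $\theta_k$ exists, all supported types reject, and participation leads to $F_j$, where $\theta_j$ is the highest supported type. Rejection is again optimal, and the principal earns zero.

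Types outside the support choose optimally everywhere, which affects neither beliefs nor the principal's payoff. Payoffs are bounded, so the one-shot deviation principle completes the proof. ∎

**Lemma 2.** *Let $\omega^0$ have belief $\nu$, lowest type $\theta_k$, and $V(\omega^0)=s_k^*+X^0$. Suppose $q^-<q_k^*<q^+$ satisfy*
$$s_k^*-s_k(q^\pm)=c_0\le\delta X^0,\qquad \delta(q^+-q^-)\ge(1-\delta^2)\bar q.$$
*Then adding two states gives an offset at $\nu$ with value $s_k^*+(\delta X^0-c_0)/(1+\delta)$.*

*Proof.* In the new state $\omega^\pm$ the belief is $\nu$ and all supported types accept $(q^\pm,\theta_kq^\pm)$. Play then moves to $\omega^0$ with probability $1-\delta$ and otherwise stays. Solving the recursions gives the stated value in both states, and
$$U_\theta(\omega^\pm)=\frac{(\theta-\theta_k)q^\pm+\delta U_\theta(\omega^0)}{1+\delta}.$$
Let $\pi_q$ put probability $(1-\delta^2)q/[\delta(q^+-q^-)]$ on $\omega^-$ and the rest on $\omega^+$. ∎

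### A.2 Plans for a pair of types

Fix any two types, relabel them $\theta_1<\theta_2$, and use the notation of Section 3. A belief is now the probability of $\theta_2$. Write $X(\omega)=V(\omega)-s_1^*$.

**Two-report plans:** Each state has two inputs, *low* and *high*, prescribed for $\theta_1$ and $\theta_2$. Each output determines a quantity $q$ and a next state $\omega'$. Let $Q(\omega)$ and $Q^h(\omega)$ be the expected discounted quantities from always reporting low and always reporting high. Put
$$R=(1-\delta)q+\delta Q(\omega'),$$
so that $Q(\omega)=\mathbb E[R\mid\text{low}]$. We require $\mathbb E[R\mid\text{high}]\ge Q(\omega)$ in every state. For a fixed *slope* $\tau\in(0,\Delta]$, payments are
$$x=\theta_1q+\tau\,\frac{R-Q(\omega)}{1-\delta}.$$
These respect the bound $B$. Pooling forever at $(q^*,\theta_1q^*)$, as in $F_1$, is a special case.

**Lemma 3.** *Let $Q^{\max}(\omega)$ be the largest expected discounted quantity the agent can obtain. For every $\theta\ge\theta_1$,*
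$$U_\theta(\omega)=(\theta-\theta_1)Q(\omega)+(\theta-\theta_1-\tau)^+\left[Q^{\max}(\omega)-Q(\omega)\right].\tag{4}$$
*The prescribed reports are optimal if $\tau=\Delta$ or if $Q^h=Q^{\max}$ in all states. At a state with belief $\nu$,*
$$X(\omega)=\nu\tau\left[Q^h(\omega)-Q(\omega)\right]-(1-\delta)\,\mathbb E\sum_t\delta^tc(q_t),\tag{5}$$
$$X(\omega)=\mathbb E\left[\tau(R-Q(\omega))-(1-\delta)c(q)+\delta X(\omega')\right].\tag{6}$$

*Proof.* Consider a strategy that never rejects and has expected discounted quantity $\tilde Q$. The fees $\tau(R-Q)$ telescope to $\tau(\tilde Q-Q(\omega))$. So type $\theta$ earns $\tau Q(\omega)+(\theta-\theta_1-\tau)\tilde Q$.

The function $Q$ solves the Bellman equation for minimizing $\tilde Q$. Hence the best such strategy earns (4). This is nonnegative in every state, so rejection never helps.

The principal's flow profit is $s_1^*-c(q)$ plus the fee, which gives (5) and (6). ∎

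**Lemma 4.** *Let $J\subset(0,\hat p)$ be compact. The following holds for all $\delta$ close to one. Any plan whose states, other than the full-information states, have beliefs in $J$ and $X\ge0$ can be enlarged to satisfy the hypothesis of Lemma 1.*

*Proof.* Add two states with belief $\hat p$. In the first, both types pool at $(q^*,\theta_1q^*)$ forever. In the second, $(q_2^*,\theta_2q_2^*)$ is offered, only $\theta_2$ accepts, and $F_2$ follows. Both have $V=s_1^*$, and they give $\theta_2$ the rents $\Delta q^*$ and $0$. Choosing the second with probability $(1-\delta)q/(\delta q^*)$ is an offset at $\hat p$ with value $s_1^*$.

For each belief $\nu\in J$ that occurs in the plan, add a two-report state $\omega^0$ with slope $\Delta$. The high report gives quantity $q^*+d$, followed by pooling at belief $\hat p$. The low report does the same with probability
$$a=\frac{\nu(1-\hat p)}{\hat p(1-\nu)}<1,$$
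and otherwise gives $q^*$ followed by $F_1$. Bayes' rule holds, and (5) gives
$$X(\omega^0)=(1-\delta)\left[\nu\Delta(1-a)d-(\nu/\hat p)\,c(q^*+d)\right].$$
Since $c(q^*+d)\le\overline Cd^2/2$, a small fixed $d>0$ makes the bracket positive and bounded away from zero on $J$.

Apply Lemma 2 with $c_0=\delta X(\omega^0)$. For $\delta$ close to one the quantities $q^\pm$ exist, and $q^+-q^-\ge\sqrt{2c_0/\overline C}$. This is of order $\sqrt{1-\delta}$ uniformly on $J$, so the lemma's conditions hold. We obtain an offset at $\nu$ with value $s_1^*$.

Every state with belief $\nu\le\hat p$ now has $V\ge s_1^*\ge\nu s_2^*$, which is (3). The full-information states satisfy (3) with equality. ∎

**The rationing plan:** Fix $d\in(0,\bar q-q^*]$, a slope $\tau$, numbers $\eta,K>0$, and an initial belief $\nu_0\in(0,1)$. Let $\kappa_t=\delta^{\eta t}$.

In state $t=0,1,\dots$, the high report gives quantity $q^*+\kappa_td$ and next state $t+1$. The low report gives the same output with probability $e^{-K(\kappa_t-\kappa_{t+1})}$, and otherwise gives $q^*$ followed by $F_1$.

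This is a two-report plan with $Q^h=Q^{\max}$. The odds on $\theta_2$ in state $t$ are the initial odds times $e^{K(1-\kappa_t)}\in[1,e^K]$. Define
$$I=\int_0^1u^\eta\left[1-e^{-(K/\rho)(1-u^\eta)}\right]du\in(0,1).$$
Taking $\eta$ small and then $K$ large makes $I$ arbitrarily close to one.

**Lemma 5.** *Suppose $D:=\nu_0\tau Id-c(q^*+d)\ge0$. Then, for every $\delta$, the rationing plan has $X\ge0$ in all states and $X(0)\ge D$. Moreover,*
$$q^*\le Q(0)\le q^*+(1-I)d,\qquad q^*+Id\le Q^h(0)\le q^*+d.$$

*Proof.* Starting from state $t$, an agent who reports low receives $q^*$ in period $t+s$ with probability $1-e^{-K\kappa_t(1-\kappa_{s+1})}$. Therefore
$$Q^h(t)-Q(t)=d\kappa_t\sum_{s\ge0}(\delta^s-\delta^{s+1})\,\kappa_s\left[1-e^{-K\kappa_t(1-\kappa_{s+1})}\right].$$

Let $w_t=\min\{1,\rho\kappa_t\}$. By concavity, $1-e^{-K\kappa_ty}\ge w_t(1-e^{-Ky/\rho})$ for $y\ge0$. Also $\kappa_{s+1}\le u^\eta\le\kappa_s$ for $u\in[\delta^{s+1},\delta^s]$. Hence
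$$Q^h(t)-Q(t)\ge\kappa_tw_tId.$$
At $t=0$ this gives the bounds on $Q$ and $Q^h$, because all quantities lie in $[q^*,q^*+d]$.

Convexity and the bounds on $C''$ give $c(q^*+\kappa_td)\le\kappa_tw_t\,c(q^*+d)$. All later losses are smaller, and the belief in state $t$ is at least $\nu_0$. So (5) yields $X(t)\ge\kappa_tw_tD$. ∎

## B Proof of Theorem 1

### B.1 Preliminaries and part (a)

On $(0,q^*)$, the function $1/\psi(Q)=\sup_{0\le q<q^*}(Q-q)/c(q)$ is finite, convex and increasing. So $\psi$ is continuous and decreasing. Also $\psi(Q)\ge c(Q)/Q$, so $\psi$ and $\Psi$ tend to infinity as $Q\downarrow0$.

Let $q(Q)$ be a minimizer in the definition of $\psi$. The bounds $\underline C(q^*-q)^2\le2c(q)\le\overline C(q^*-q)^2$ give
$$\psi(Q)\ge2\underline C(q^*-Q),\qquad q^*-q(Q)\le\frac{2\psi(Q)}{\underline C},\qquad \psi(Q)\le2\overline C(q^*-Q)\ \text{ if }Q\ge\frac{q^*}{2}.\tag{7}$$
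The last inequality comes from trying $q=2Q-q^*$. In particular, $\psi$ is continuous at $q^*$.

Since $\gamma=\max_q[\Delta(q-q^*)-c(q)]$ and $\Delta=C'(q_2^*)-C'(q^*)$, we also have
$$\Delta/\overline C\le q_2^*-q^*,\qquad\gamma\ge\Delta^2/(2\overline C),\qquad\Delta(q_2^*-q^*)\le2\rho\gamma.\tag{8}$$

The objective in (1) has derivative $(1-\mu)e^{\Psi}(\Delta+\psi)-\Delta$, which falls strictly from $+\infty$ to $-\mu\Delta$. Let $Q^\dagger\in(0,q^*)$ be its zero, and write $\Psi^\dagger=\Psi(Q^\dagger)$ and $\lambda=\mu/(1-\mu)$. The first-order condition, (7) and (8) give
$$e^{\Psi^\dagger}\le\frac1{1-\mu},\qquad\psi(Q^\dagger)\le\lambda\Delta,\qquad g(Q^\dagger)\le(1+\rho\lambda)\gamma.\tag{9}$$

*Proof of part (a).* Use the rationing plan with $\nu_0=\mu$, $\tau=\Delta$, $\eta=1$, and any $K>0$ such that $\lambda e^K<\hat p/(1-\hat p)$. Take $d=\mu\Delta I/\overline C$, which is feasible by (8). Then $D\ge(\mu\Delta I)^2/(2\overline C)>0$, independently of $\delta$. Lemmas 5, 4 and 1 give a PBE with gain at least $D$ for all $\delta$ close to one. ∎

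### B.2 Part (b)

This subsection applies to any class of mechanisms that contains all single-contract offers.

Fix a PBE. A *node* is a public history at which the game has not ended, together with a mechanism that is optimal for the principal there. Let $\nu$ be the belief at a node, and let $V,U_1,U_2$ be the continuation payoffs. The agent's payoffs do not depend on her past private inputs, because those affect neither her options nor the principal's strategy.

Every type $\theta\ge\theta_k$ must accept $(q_k^*,\theta_kq_k^*-\varepsilon)$, and the principal can offer it forever. So at every node
$$V\ge\max\{s_1^*,\nu s_2^*\}.\tag{10}$$

At a node with $\nu<1$, let $Q$ be the low type's expected discounted quantity, counting zero after termination. Let $L_k\ge0$ be $s_k^*$ minus the expected discounted surplus of type $\theta_k$. Define
$$\Phi=g(Q)+L_1+\frac{\nu}{1-\nu}L_2 .$$
We have $U_1\ge0$ and, by imitation, $U_2\ge U_1+\Delta Q$. Hence
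$$0\le V-s_1^*\le\nu g(Q)-(1-\nu)L_1-\nu L_2=g(Q)-(1-\nu)\Phi.\tag{11}$$

It follows that $g(Q)\ge0$. Otherwise (11) would force $L_1=0$, hence $Q=q^*$ and $g(Q)=\gamma>0$.

It also follows that $\Phi\ge\phi$ for a constant $\phi>0$. Indeed, either $g(Q)\ge\gamma/2$, or $Q>q^*+\gamma/(2\Delta)$. In the second case Jensen's inequality, applied to $q\mapsto c(\max\{q,q^*\})$, gives $L_1\ge c(q^*+\gamma/(2\Delta))$.

Let primes denote the next node, and let $\mathbb E_1$ be the expectation conditional on $\theta_1$. If the agent participates and receives $q$, set
$$R=(1-\delta)q+\delta Q',\qquad Y=(1-\delta)\frac{g(q)+c(q)}{1-\nu'}+\delta\Phi'.$$
If she rejects, set $R=0$ and $Y=g(0)+s_1^*=s_2^*$.

The high type's flow loss is $s_2^*-s_2(q)=g(q)+c(q)\ge0$. By Bayes' rule, $\frac{\nu}{1-\nu}$ times her law over next nodes dominates $\frac{\nu'}{1-\nu'}$ times the low type's law. Expanding each term of $\Phi$ by one period therefore gives
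$$Q=\mathbb E_1R,\qquad\Phi\ge\mathbb E_1Y.\tag{12}$$

For $a\in(0,1)$, the function $ge^{a\Psi}$ has derivative $-e^{a\Psi}(\Delta+a\psi)$, so it is convex. Consider the intercept at zero of its tangent line. This intercept is $g(0)<s_2^*$ for the tangent at $q^*$, and it tends to infinity as the point of tangency tends to zero. Choose $Q_a\in(0,q^*)$ where it equals $s_2^*$.

Let $G_a$ equal that tangent on $[0,Q_a]$ and equal $ge^{a\Psi}$ on $[Q_a,\bar q]$. Then $G_a$ is convex, decreasing and continuously differentiable, with $G_a(0)=s_2^*$.

**Lemma 6.** *Fix $a,\beta\in(0,1)$. For $\delta$ close to one, $\Phi\ge\beta G_a(Q)$ at every node with $\nu<1$ in every PBE.*

*Proof.* Write $G=G_a$. For $Q<q^*$, define $A(Q)$ and $\xi(Q)$ by $G=Ag$ and $-dG/dQ=A(\Delta+\xi)$.

On $[Q_a,q^*)$ we have $\xi=a\psi$. On $[0,Q_a]$ both $G$ and $g$ are affine. There $A$ is at least $A(Q_a)$ and strictly below the ratio of their slopes, so $0<\xi\le a\psi(Q_a)$.

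In both cases $\xi(Q)(Q-q)\le a\,c(q)$ for all $q$. Treating $q=q^*$ separately, we get
$$c(q)-\xi(Q)(Q-q)>0\qquad\text{for all }q\in[0,\bar q],\ Q\in[0,q^*).\tag{13}$$
The function $A$ decreases to one as $Q\uparrow q^*$. Choose $\bar Q<q^*$ with $\beta A(\bar Q)<1$. By compactness, the left side of (13) is at least some $\sigma_0>0$ for $Q\le\bar Q$.

Let $\beta^*$ be the largest number in $[0,1]$ such that $\Phi\ge\beta^*G(Q)$ at all nodes with $\nu<1$. It is positive because $\Phi\ge\phi$. Suppose $\beta^*<\beta$. We claim that, for $\delta$ close to one, $Y\ge\beta^*G(R)+\sigma$ for some $\sigma>0$ that does not depend on the node or the outcome.

*Rejection.* Here $Y=G(0)\ge\beta^*G(0)+(1-\beta)s_2^*$.

*Participation with $Q'\ge\bar Q$.* Here $G(Q')\le A(\bar Q)g(Q')\le A(\bar Q)\Phi'$, so
$$\Phi'\ge\beta^*G(Q')+\left(1-\beta A(\bar Q)\right)\phi.$$
The claim follows because $Y\ge\delta\Phi'$ and $|R-Q'|\le(1-\delta)\bar q$.

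*Participation with $Q'<\bar Q$.* By (11), $1/(1-\nu')\ge\Phi'/g(Q')\ge\beta^*A(Q')$. Using $g(q)=g(Q')+\Delta(Q'-q)$,
$$Y\ge\beta^*\left\{G(Q')+(1-\delta)A(Q')\left[\Delta(Q'-q)+c(q)\right]\right\}.$$
Uniformly in $q$ and $Q'$,
$$G(R)=G(Q')+(1-\delta)A(Q')\left[\Delta+\xi(Q')\right](Q'-q)+o(1-\delta).$$
Since $A\ge1$, we obtain $Y\ge\beta^*[G(R)+(1-\delta)\sigma_0/2]$.

The threshold for $\delta$ in these cases depends only on $a$, $\beta$ and the primitives. By (12) and Jensen's inequality, $\Phi\ge\beta^*G(Q)+\sigma$ at all nodes with $\nu<1$. As $G$ is bounded, this contradicts the maximality of $\beta^*$. ∎

*Proof of part (b).* Apply (11) and Lemma 6 at the initial nodes, and let $\beta\uparrow1$. This gives
$$\limsup_{\delta\to1}X_\delta\le\max_Q\left[g(Q)-(1-\mu)G_a(Q)\right].$$

By convexity, the slope of $G_a$ on $[0,Q_a]$ has absolute value at least $(s_2^*-\gamma)/q^*=\Delta+s_1^*/q^*$. This exceeds $\Delta/(1-\mu)$ because $\mu<\hat p$. So the maximizer lies in $(Q_a,q^*)$, and its first-order condition gives $(1-\mu)e^{a\Psi}\le1$.

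The maximum is therefore at most $\Gamma(\mu)+s_2^*\left[(1-\mu)^{-(1-a)/a}-1\right]$. Let $a\uparrow1$. ∎

### B.3 Part (c)

Fix $\zeta\in(0,1/8]$. Choose $\eta$, $K$ and $\mu^+\in(\mu,1)$ so that
$$2\rho(1-\mu^+I)\le\zeta,\qquad1-\mu^+\le\zeta(1-\mu)^2/4.$$
Choose $p^\dagger<1$ with odds above $e^K\mu^+/(1-\mu^+)$. These choices depend only on $\zeta$, $\mu$ and $\rho$. Assume $\hat p\ge p^\dagger$, and let $\Lambda=e^{\Psi^\dagger/(1-4\zeta)}$. We show that
$$\liminf_{\delta\to1}X_\delta\ge(1-2\zeta)\,g(Q^\dagger)\left[1-(1-\mu)\Lambda\right].\tag{14}$$

By (9), the right side is within $\varepsilon\gamma$ of $\Gamma(\mu)$ once $\zeta$ is small in terms of $\varepsilon$, $\mu$ and $\rho$. So (14) proves part (c). By part (a), we may assume the bracket in (14) is positive.

**The plan:** Let $\omega^+$ be the first state of the rationing plan with $\nu_0=\mu^+$, $\tau=\Delta$ and $d=q_2^*-q^*$. Put $R^+=(1-\delta)q^*+\delta Q(\omega^+)$. Since $\gamma=\Delta d-c(q_2^*)$, Lemma 5 and (8) give
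$$X(\omega^+)\ge(1-\zeta)\gamma,\qquad q^*\le R^+\le q^*+\gamma/\Delta.\tag{15}$$

Add two-report states $\omega_0,\omega_1,\dots$ with slope $\Delta$ and beliefs $\mu_0=\mu,\mu_1,\dots$. State $\omega_t$ has two outputs.

- *Release* has unconditional probability $b_t$ and posterior $\mu^+$. It gives $q^*$, followed by $\omega^+$.
- *Stay* gives quantity $q_t$, followed by $\omega_{t+1}$.

Thus release has probability $b_t\mu^+/\mu_t$ after the high report and $a_t=b_t(1-\mu^+)/(1-\mu_t)$ after the low report. Bayes' rule reads
$$\mu^+-\mu_{t+1}=\frac{\mu^+-\mu_t}{1-b_t}.\tag{16}$$

Set $q_0=Q_1=Q^\dagger$ and
$$b_0=1-(1-\mu/\mu^+)\Lambda\ \ge\ 1-(1-\mu)\Lambda,$$
so that $\mu^+-\mu_1=\mu^+/\Lambda$. For $t\ge1$, set
$$q_t=q(Q_t),\qquad b_t=\frac{(1-\delta)c(q_t)}{(1-2\zeta)g(Q_t)}=\frac{(1-\delta)(Q_t-q_t)\psi(Q_t)}{(1-2\zeta)g(Q_t)},$$
and define $Q_{t+1}$ by
$$Q_t=a_tR^++(1-a_t)\left[(1-\delta)q_t+\delta Q_{t+1}\right].\tag{17}$$

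**The plan is well defined:** Take $\delta$ close to one. Suppose inductively that $Q_t\in[Q^\dagger,q^*)$ and $\mu_t\le\mu$, as holds for $t=1$. Then $b_t=O(1-\delta)$ uniformly, and $a_t\le b_t\zeta(1-\mu)/4\le1/2$.

By (15), $\Delta(R^+-Q_t)\le g(Q_t)$. By (9), $\psi(Q_t)\le\lambda\Delta$. Hence
$$0\le\frac{a_t}{1-a_t}(R^+-Q_t)\le\zeta(1-\delta)(Q_t-q_t).$$
Substituting into (17),
$$(1-\zeta)(1-\delta)(Q_t-q_t)\le\delta(Q_{t+1}-Q_t)\le(1-\delta)(Q_t-q_t).\tag{18}$$
By (7), $Q_t-q_t$ is at most a constant times $q^*-Q_t$. So $Q_{t+1}\in[Q^\dagger,q^*)$, and (16) gives $\mu_{t+1}\le\mu_t$. This completes the induction.

By (18),
$$\sum_{t\ge1}b_t\le\frac1{(1-\zeta)(1-2\zeta)}\sum_{t\ge1}(Q_{t+1}-Q_t)\frac{\psi(Q_t)}{g(Q_t)}.$$
The last sum is a Riemann sum with mesh $O(1-\delta)$ on a subinterval of $[Q^\dagger,q^*]$. It is therefore at most $\Psi^\dagger+o(1)$. For $\delta$ close to one, it follows that
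$$\prod_{t\ge1}(1-b_t)^{-1}\le\Lambda':=e^{\Psi^\dagger/(1-3\zeta)}<\Lambda.$$
By (16), $\mu_t\ge\mu^+(1-\Lambda'/\Lambda)>0$ for all $t$. So all release probabilities lie in $[0,1]$. All nondegenerate beliefs lie in a compact subset of $(0,\hat p)$ that does not depend on $\delta$.

The bounded sequence $Q_t$ satisfies (17), so $Q_t=Q(\omega_t)$ for $t\ge1$. Release has a higher $R$ than staying and is more likely after the high report. So this is a two-report plan.

**The principal's payoffs:** For $t\ge1$, the value of $R$ after staying is at most $Q_t$. The expected fee is therefore at least
$$\Delta(b_t-a_t)(q^*-Q_t)\ge(1-\zeta)b_t\Delta(q^*-Q_t).$$
For $\delta\ge1-\zeta$, equations (6) and (15) give
$$X(\omega_t)\ge(1-2\zeta)b_tg(Q_t)-(1-\delta)c(q_t)+\delta(1-b_t)X(\omega_{t+1})=\delta(1-b_t)X(\omega_{t+1}).$$
Since $X$ is bounded, $X(\omega_t)\ge0$ for all $t\ge1$. In state $\omega_0$ staying has $R=Q^\dagger$, so the same calculation gives
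$$X(\omega_0)\ge(1-2\zeta)b_0\,g(Q^\dagger)-(1-\delta)c(Q^\dagger).$$
This is positive for $\delta$ close to one. Lemmas 4 and 1 now yield (14). ∎

### B.4 Proof of Corollary 1

In both cases $\rho$ is fixed and $\hat p\to1$. By Theorem 1 it suffices to find the limit of $\Gamma(\mu)/\gamma$. Let $k=C''(q^*)$ and $u=\Delta(q^*-Q)/\gamma$.

In case (ii), $\gamma=\Delta^2/(2k)$ and $\psi(Q)\ge2k(q^*-Q)$, with equality when $u(q_2^*-q^*)\le q^*$. So the objective in (1) is at most $\gamma[1+u-(1-\mu)e^u]$. The two agree at $u=\log\frac1{1-\mu}$, which maximizes the latter.

In case (i), $\gamma/\Delta^2\to1/(2k)$. The function $\psi$ does not depend on $\theta_2$, and $q(Q)\to q^*$ as $Q\uparrow q^*$. Applying (7) with local bounds on $C''$ gives $\psi(Q)/(q^*-Q)\to2k$. So $\Psi\to u-\log(1+u)$ uniformly for $u\in[0,\rho\lambda]$. By (9), this interval contains the maximizer of (1). It also contains $\log\frac1{1-\mu}=\log(1+\lambda)$, so (2) gives the limit. ∎

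## C Proof of Proposition 1

The lower bound is (10). For the upper bound, define at each node
$$r=U_2-U_1\in[0,\Delta\bar q],\qquad W=V+U_1,\qquad Z=W-\nu s_2^*\ge0.$$
If $\nu=1$, then (10) forces $U_2=U_1=0$, so $r=Z=0$. If $\nu<1$, then $W$ is at most total surplus, which gives $Z\le(1-\nu)(s_2^*-\Phi)$.

Apply Lemma 6 with $a=1/2$, and use $r\ge\Delta Q$. There is a constant $k_0$ such that, for every $\zeta>0$ and all $\delta$ close to one,
$$Z\le\zeta/2+k_0r\quad\text{at every node.}\tag{19}$$

**Large rents prevent separation:** Take a node with $\nu\in(0,1)$ and $r>(1-\delta)\Delta\bar q$. For an option $m$, meaning an input or rejection, let $\nu_m$ be the posterior. Let $r_m$ be the difference between the two types' payoffs from $m$.

An option used by $\theta_2$ has $r_m\ge r$, and one used by $\theta_1$ has $r_m\le r$. Rejection, and any input with $\nu_m=1$, has $r_m\le(1-\delta)\Delta\bar q$. So every option used by $\theta_2$ is an input shared with $\theta_1$, and has $r_m=r$.

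Because the mechanism is transparent, $Z$ is the average over options of numbers $Z_m$. For rejection $Z_m=0$. For an input,
$$Z_m=\mathbb E\left[(1-\delta)(s_1(q)-\nu_ms_2^*)+\delta Z'\mid m\right],\qquad r_m=\mathbb E\left[(1-\delta)\Delta q+\delta r'\mid m\right],\tag{20}$$
and the belief at the next node is $\nu_m$.

**Rents are small above $\hat p$:** Fix $\varepsilon\in(0,1)$ and let $T=2(k_0+1)/\varepsilon$. Choose $\alpha\in(0,1)$, then $r_0=\varepsilon(\varepsilon/2)^{1/\alpha}$, then $\zeta<\varepsilon$, so that
$$\Delta\bar q\,(2\alpha T+2\zeta/r_0)\le\varepsilon s_2^*/2.$$
For $k\ge k_0$, define
$$\Pi_k(\nu,r)=\zeta+r\left[k+T(\hat p+\varepsilon-\nu)\right]+Tr_0^\alpha r^{1-\alpha}.$$
This function is affine in $\nu$ and concave in $r$. By (19), $Z\le\Pi_{k_0}$ at nodes with $\nu\le\hat p+\varepsilon$ or $r\le r_0$. Call the other nodes *interior*.

Let $k\ge k_0$ be the smallest number for which $Z\le\Pi_k$ at all nodes. It is finite because $Z$ is bounded. Write $\Pi=\Pi_k$, take $\delta$ close to one, and consider an option $m$ used at an interior node.

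If $\nu_m\le\hat p+\varepsilon$, then (19) and (20) give
$$Z_m\le(1-\delta)s_1^*+\zeta/2+k_0r\le\Pi(\nu_m,r)-\zeta/4.$$

If $\nu_m>\hat p+\varepsilon$, then $m$ is shared. Let $\bar r=\mathbb E[r'\mid m]$. Then $r-\bar r=(1-\delta)(\Delta\mathbb E[q\mid m]-\bar r)$, so $\bar r\ge r_0/2$. By Jensen's inequality, $0\le\mathbb E[Z'\mid m]\le\Pi(\nu_m,\bar r)$. At $(\nu_m,\bar r)$ we therefore have
$$\frac{\Pi}{\bar r}\ \ge\ \frac{\partial\Pi}{\partial r}=\frac{\Pi-\zeta}{\bar r}-\alpha T\Big(\frac{r_0}{\bar r}\Big)^\alpha\ \ge\ -\frac{2\zeta}{r_0}-2\alpha T.$$
A Taylor expansion, whose remainder does not depend on $k$, gives
$$\Pi(\nu_m,r)\ge\delta\Pi(\nu_m,\bar r)-(1-\delta)\varepsilon s_2^*/2-O\left((1-\delta)^2\right).$$
By (20), $Z_m\le\delta\Pi(\nu_m,\bar r)-(1-\delta)\varepsilon s_2^*$. Hence $Z_m\le\Pi(\nu_m,r)-(1-\delta)\varepsilon s_2^*/4$.

Averaging over $m$ shows that $Z\le\Pi_k$ holds with uniform slack at interior nodes. By minimality, $k=k_0$.

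Now suppose a node had $\nu\ge\hat p+2\varepsilon$ and $r\ge\varepsilon$. Then $Z\le\Pi_{k_0}\le\zeta-r<0$, which is impossible. So $\nu\ge\hat p+2\varepsilon$ implies $r<\varepsilon$. By (19), such nodes have $V\le\nu s_2^*+(1+k_0)\varepsilon$.

**The remaining nodes:** Let $\bar W$ be the supremum of $W$ over nodes with $\nu<\hat p+2\varepsilon$. At such a node with $r\le2\varepsilon$, (19) gives
$$W\le s_1^*+(2s_2^*+1+2k_0)\varepsilon.\tag{21}$$
At such a node with $r>2\varepsilon$, every shared input has $\bar r>\varepsilon$, and hence $\nu_m<\hat p+2\varepsilon$. All other options used have $\nu_m=0$. So (20) gives $W\le(1-\delta)s_1^*+\delta\bar W$.

It follows that $\bar W$ satisfies (21). Since $V\le W$ and $k_0$ does not depend on $\varepsilon$, the proposition follows. ∎

## D Proof of Theorem 2

**Strict menus:** Take the efficient menu of Section 4 and raise the payment of each type above $\theta_1$ by the same small amount. The result is admissible, with all incentive constraints strict and with condition 3 strict for $k>1$.

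Incentive constraints are linear in $(q,x)$ and profit is concave. So averaging any admissible menu with this one, with a small weight on the latter, makes it strict in the same sense. We may therefore assume the given menu is strict.

**The plan:** For $j>1$, let $d_j=\hat q_j-q_1^*$ and $\tau_j=(\hat x_j-\theta_1\hat q_j)/d_j$. Strictness gives
$$d_j>0,\qquad0<\tau_j<\theta_j-\theta_1,\qquad\tau_jd_j>c(\hat q_j).$$
Let $\omega^j$ be the first state of the rationing plan for the pair $\{\theta_1,\theta_j\}$, with parameters $d_j$ and $\tau_j$ and initial belief $\mu^+$ on $\theta_j$. Let $\omega^1=F_1$.

Take $I$ and $\mu^+$ close to one. By Lemma 5, these plans have $X\ge0$ in all states, and $X(\omega^j)$ is bounded away from zero for $j>1$. By (4) and Lemma 5, the value of any type $\theta$ at $\omega^j$ is within $(\theta_N-\theta_1)\bar q(1-I)$ of
$$\max\{\theta\hat q_1-\hat x_1,\ \theta\hat q_j-\hat x_j\}.$$
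So each type $\theta_j>\theta_1$ strictly prefers $\omega^j$ to every other $\omega^i$. Type $\theta_1$ gets zero in all of them. None of these choices depends on $S$ or $\delta$.

The initial state $\omega^0$ has the prior $(p_1,\dots,p_N)$ as its belief. Its mechanism asks for the type and always implements $(q_1^*,\theta_1q_1^*)$. A report $j>1$ produces output $j$. Report $1$ produces each output $j>1$ with probability $p_j(1-\mu^+)/(p_1\mu^+)$, and output $1$ otherwise. Output $j$ leads to $\omega^j$.

Truth-telling is optimal and Bayes' rule holds. The gain $X^0=V(\omega^0)-s_1^*$ is bounded away from zero as $\delta\to1$. By (4) and Lemma 5, quantities and payoffs are within $\varepsilon$ of the menu when $I$, $\mu^+$ and $\delta$ are close to one.

**Enforcement:** For each $k<N$, let $\nu^k$ be the prior conditional on $\theta\ge\theta_k$. For $k>1$, build an initial state at $\nu^k$ in the same way, using the strict efficient menu for the types $\theta_k,\dots,\theta_N$.

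Apply Lemma 2 to each of these $N-1$ initial states, with a small $c_0>0$ that does not depend on $\delta$. For $\delta$ close to one, this gives an offset at $\nu^k$ with some value $v_k\in[s_k^*,s_N^*]$. The initial state at $\nu^k$ and the two states added by Lemma 2 all have $V\ge v_k$. So they satisfy (3) for the cutoff $\theta_k$.

All the ratios $s_i^*/s_j^*$ tend to one as $S\to\infty$. We can therefore choose $\bar S$ so that two conditions hold for $S\ge\bar S$.

1. For all $k<N$, $\nu^k(\theta>\theta_k)\,s_N^*\le s_k^*$. Then the same three states satisfy (3) for every higher cutoff.
2. The nondegenerate beliefs in each of the finitely many rationing plans lie in a compact subset of $(0,\hat p)$, where $\hat p$ is the threshold for its pair of types. Then Lemma 4 applies to each plan for $\delta$ close to one.

The enlarged plan satisfies the hypothesis of Lemma 1, which gives the required PBE. ∎
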